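# Spectral clustering without an eigengap: exact recovery in smoothed Preference Frame Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph admits a preference frame when its random walk can be lumped into a Markov chain on $K$ communities. Existing spectral guarantees need the eigenvalues of this chain to dominate the rest of the spectrum, and in the worst case finding the communities is NP-hard. We show that a little randomness removes both obstacles. Take an arbitrary graph that admits a frame, and rewire a few edges per node at random inside the communities. A polynomial-time spectral algorithm then recovers the communities exactly, with no eigengap, provided none of them is too small.

For every frame, $O(K^3\log n)$ rewired edges per node suffice. If the frame has rational eigenvalues, or under the generalized Riemann hypothesis, $O(\log n)$ suffice for up to order $n/\log^2 n$ communities. For fixed $K$ we find the threshold unconditionally. Three random edges per node allow exact recovery in expected polynomial time, with two the communities may be unidentifiable, and with one the problem is NP-hard.

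## 1 Introduction

Wan and Meilă [1] proposed the Preference Frame Model (PFM) as a broad setting for spectral clustering. It prescribes the fraction of each node's edges that goes to each community, and leaves their placement free. Their recovery theorem gives up much of this freedom, since it requires the eigenvalues of the frame to be larger in magnitude than all the others. This excludes networks with strong geometry, dense local groups or a competing partition. They also suggested models with dependent edges, subject to proving concentration and eigenvalue separation.

We show that neither property is needed when the frame constraints hold in the observed graph. An adversary may choose the degrees and all but a few edges per node. The community eigenvalues can then lie anywhere in the spectrum, but with high probability (w.h.p.) no other eigenvalue is *equal* to one of them. Their eigenspaces can be recognized, and they determine the community of every node.

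## 2 The smoothed Preference Frame Model

A graph on $[n]$ is a symmetric matrix $A$ of nonnegative integers with positive row sums $d_i$. Loops and multiple edges are allowed. Put
$$D=\operatorname{diag}(d_i),\qquad P=D^{-1}A,\qquad d_{tot}=\sum_i d_i,\qquad L=\log d_{tot}.$$
Thus $L\ge\log n$, and $L=O(\log n)$ when the entries of $A$ are polynomially bounded.

A partition $\mathcal C=\{C_1,\dots,C_K\}$ is a *lumping* with *frame* $R$ if
$$\sum_{j\in C_l}P_{ij}=R_{kl}\qquad\text{for all }k,l\text{ and all }i\in C_k. \tag{1}$$
This is the frame condition of [1], except that we allow singular $R$. Write $n_k=|C_k|$, $n_{min}=\min_k n_k$ and $\operatorname{vol}(Y)=\sum_{i\in Y}d_i$.

The *configuration model* with degrees $t_i$, of even sum, gives $t_i$ stubs to node $i$ and pairs all stubs uniformly at random. A loop adds 2 to the diagonal of its adjacency matrix.

**Definition.** A *smoothed PFM* is a random graph
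$$A=A_0+G,\qquad G=G_1\oplus\dots\oplus G_K,$$
where the $G_k$ are independent configuration models on the clusters $C_k$, with degrees $t_i$. The symmetric nonnegative integer matrix $A_0$, the partition $\mathcal C$ and the $t_i$ are deterministic. They are arbitrary subject to (1).

Neither $D$ nor the sums in (1) depend on the outcome of $G$. Equivalently, one starts from any graph with a lumping, cuts any chosen set of within-cluster edges, and re-pairs the stubs inside each cluster. Only $A$ is observed, so the rewired edges are not marked. We write $t_{min}=\min_i t_i$.

Let $Z$ be the $n\times K$ indicator matrix of $\mathcal C$, and let $W$ be its column space. Condition (1) says that $AZ=DZR$. The operator $P$ is self-adjoint for the inner product $x^TDy$. It therefore preserves both $W$, where it acts as $R$, and the orthogonal complement $W^\perp$. Following [1], we call the eigenvalues of $P$ on $W^\perp$ *spurious*.

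## 3 Spectral algorithm and main results

To *refine* a partition, repeatedly split its classes according to each node's vector of transition probabilities into the current classes. This stops at a lumping after at most $n$ rounds.

**Algorithm 1.** *Input:* $A$ and an upper bound $\bar K$ on the number of clusters.

1. Factor the characteristic polynomial of $P$ over $\mathbb Q$.
2. For each irreducible factor $g$, compute a matrix $V_g$ whose columns are a basis of $\ker g(P)$.
3. For each $g$, group the nodes whose rows in $V_g$ are equal, and refine this partition.
4. Discard every resulting lumping that has a singleton class or more than $\bar K$ classes.
5. Output the common refinement of the remaining lumpings.

All steps use exact rational arithmetic. With the factoring algorithm of [2], the running time is polynomial in $n$ and $L$, with an exponent independent of $K$.

**Theorem 1 (Exact recovery).** Fix $\kappa\ge3$, and consider a sequence of smoothed PFMs with $n\to\infty$. We use the following assumptions.

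**Assumption 1.** In each cluster, the mean of the $t_i$ is at most $\kappa$ times their minimum.

**Assumption 2.** In each cluster, the $t_i$ have a common value in $[3,\kappa]$.

**Assumption 3.** The eigenvalues of $R$ are rational, or $R$ does not depend on $n$, or the generalized Riemann hypothesis (GRH) holds for Dedekind zeta functions.

There is a constant $\Gamma=\Gamma(\kappa)$ such that Algorithm 1 outputs exactly $\mathcal C$, with probability $1-O(1/L)$, in each of these regimes.

- **(A) Arbitrary frame.** Assumption 1 holds, $t_{min}\ge\Gamma K^3L$, $n_{min}\ge\Gamma(K^3L)^2$, and $\bar K=n$.
- **(B) Arbitrary number of clusters.** Assumptions 1 and 3 hold, $t_{min}\ge\Gamma L$, $n_{min}\ge\Gamma L^2$, and $\bar K=n$.
- **(C) Three edges per node.** Assumptions 2 and 3 hold, $n_{min}\ge(KL)^\Gamma$, and $\bar K=K$.

In (A) and (B) the algorithm needs no model parameter, not even $K$. The proof shows that $\mathcal C$ is then the unique finest lumping without singleton classes. Assumptions 1 and 2 concern only the rewired edges, so the degrees $d_i$ and the cluster sizes can be very unequal.

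For bounded $K$, a slower algorithm avoids Assumption 3, and the number three is optimal.

**Theorem 2 (How much randomness is needed).** Fix $K$ and $t$, and let $t_i=t$ for all $i$.

1. If $t\ge2$, all lumpings of $A$ with at most $K$ classes can be listed in expected time polynomial in $d_{tot}$. If $t\ge3$ and $n_{min}\to\infty$, then w.h.p. $\mathcal C$ is the only lumping with $K$ classes, and so it is recovered exactly.
2. For $t=2$ and $K=2$, there is a family of models with a common frame over which the worst-case error probability of every estimator of $\mathcal C$ is bounded away from zero.
3. Let $t=1$ and $K=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $A$ and $R$, finds a lumping with frame $R$ with probability at least $2/3$ in every model with $d_{tot}\le n^6$.

### 3.1 Proof outline and main concepts

We must exclude spurious eigenvalues that equal an eigenvalue of $R$, and spurious lumpings that survive step 4. Both events imply exact linear equations, which we count modulo a prime $p$.

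Write $\mathbf e(u)=\exp(2\pi \mathrm i u/p)$. For cluster $k$ and $x,\xi\in\mathbb F_p^{C_k}$, define
$$\phi_k(x,\xi)=\mathbb E\,\mathbf e(\xi^TG_kx),\qquad \Delta_k(p)=p^{-n_k}\sum_{x,\,\xi\text{ both nonconstant}}|\phi_k(x,\xi)|.$$
Fourier inversion gives
$$\max_y\Pr(G_kx=y)\le p^{-n_k}\sum_\xi|\phi_k(x,\xi)|. \tag{2}$$
The adversary affects only the target $y$, so the right side does not involve $A_0$. Call a prime $p>200$ *admissible* if $\Delta_k(p)\le p^{-3}$ for all $k$.

**Proposition 3 (Admissible primes).** There is $\Gamma_1=\Gamma_1(\kappa)$ such that a prime $p>200$ is admissible in either of these cases.

- (a) Assumption 1 holds, $t_{min}\ge\Gamma_1\log(pn)$, and $n_{min}\ge\Gamma_1\log^2p$.
- (b) Assumption 2 holds, $n_{min}\ge\Gamma_1$, and $p\le n_{min}^{1/21}$.

In (a), $p$ can be far larger than a cluster. This is what permits a union bound over very many small clusters.

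### 3.2 Excluding spurious eigenvalues and spurious lumpings

Let $\Theta=Z^TDZ$ and $\nu=\det\Theta=\prod_k\operatorname{vol}(C_k)$, so that $\log\nu\le KL$. The polynomial
$$\nu\det(uI-R)=\det(u\Theta-Z^TAZ)$$
has integer coefficients. We call its nonconstant irreducible factors in $\mathbb Z[u]$ *frame factors*. There are at most $K$ of them, up to sign. Their leading coefficients divide $\nu$, and their roots lie in $[-1,1]$.

**Proposition 4 (Spurious eigenvalues).** Let $g$ be a frame factor. Let $p\nmid\nu$ be an admissible prime modulo which $g$ has a root. The probability that some root of $g$ is a spurious eigenvalue is at most $3K/p$.

**Lemma 5 (Choice of prime).** For large $n$, every frame factor has a root modulo some prime $p>K^2L$ with $p\nmid\nu$ and $\log p=O(K^3L)$. Under Assumption 3, one can take $p\le(KL)^{10}$.

This lemma is the only use of Assumption 3. A partition *splits* a cluster if it separates two of its nodes.

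**Proposition 6 (Spurious lumpings).** Let $p$ be admissible. Each of the following conclusions fails with probability at most $8K/p^2$.

- (a) If $p\ge K^2$ and $n_{min}\ge2K+8$, no lumping with at most $K$ classes splits a cluster.
- (b) If $p\ge16n^2$ and $n_{min}\ge16$, then either some eigenvalue of $R$ is also spurious, or no lumping without singleton classes splits a cluster.

The proofs are in Sections 6 and 7.

## 4 Related work

**Earlier ideas used here.** The link between lumpings and piecewise constant eigenvectors appears in Meilă and Shi [3]. Nilsson Jacobi and Görnerup [4] search for lumpings through equal eigenvector entries.

Counting kernel vectors modulo a prime is the method by which Huang [5], Mészáros [6], and Nguyen and Wood [7] proved that random regular graphs are nonsingular. Lei [8] has since found the asymptotics of the singularity probability. Aigner-Horev and Person [9] treat integer shifts of matrices with independent rows.

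The closest technical predecessor is Theorem 1.6 of [6]. It is a mixing estimate for sums of random matchings over a fixed group, and like (2) it is uniform in the target vector. Proposition 3(b) is a quantitative counterpart with a different proof. Part (a) covers unequal degrees and primes much larger than the graph. Its proof adapts Halász's combination of sumset growth and Parseval's identity [10].

### 4.1 Previous related models

Brito, Dumitriu, Ganguly, Hoffman and Tran [11] study two equal communities in which every block is an independent random regular graph. They prove uniqueness of the partition for large degrees, and efficient recovery when the community eigenvalue lies outside the bulk. Barucca [12] proposed selecting an eigenvector inside the bulk by its shape, and conjectured that efficient recovery has no threshold. Bandeira, Banks, Kunisky, Moore and Wein [13] note that exact eigenvectors can be used for detection, and conjecture that noise restores hardness.

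All blocks in these models are random. The model of [11] with fixed degrees and inner degree at least 3 is a special case of regime (C). To see this, take the cross edges as $A_0$, and condition on the $G_k$ being simple, an event of probability bounded below [14].

Our viewpoint is that of smoothed analysis [15]. Semirandom partitioning models [16, 17] also include an adversary, but the planted partition there remains a sparse cut. Here it need not be sparse.

### 4.2 A comparison of the recovery conditions

Take $K$ equal clusters and $t_i=t$. Let $A_0$ be any simple graph in which every node has $h$ neighbours in each cluster. Then $d_i=d=Kh+t$, and the eigenvalues of $R$ are $1$ and $t/d$.

If $A_0$ has $s$ components, Weyl's inequality gives $s$ eigenvalues of $P$ that are at least $1-2t/d$. For $K=2$, $t=3$ and large fixed $h$, there can thus be linearly many spurious eigenvalues close to 1, while the community eigenvalue is close to 0. The eigenvalue separation required in [1] and [11] fails, but regime (C) applies. With $t$ of order $\log n$, regime (B) applies with $K$ of order $n/\log^2n$.

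## 5 Conclusion

Once a few edges per node are random, the frame constraints alone make the communities exactly recoverable. The rest of the graph can be arbitrary.

The constraints must hold exactly in the observed graph. Our results therefore do not cover the independent-edge sampling of [1], and we claim no robustness to noise that violates (1). It remains open whether Assumption 3 can be removed from regimes (B) and (C).

## 6 Matrix theoretic results

**Proof of Proposition 4.**

*One cluster.* For any fixed matrix $B$ over $\mathbb F_p$, summing (2) over $x$ gives
$$\mathbb E|\ker(B+G_k)|\le 2p+\Delta_k(p)\le3p.$$
Here the terms with $x$ constant contribute at most $p$, and so do those with $\xi$ constant. By Markov's inequality,
$$\Pr\big(\dim\ker(B+G_k)\ge2\big)\le3/p. \tag{3}$$

*Reduction to a determinant.* Define a matrix over $\mathbb Z[1/\nu][u]$ by
$$M(u)=(I-DZ\Theta^{-1}Z^T)(A-uD).$$
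Using $AZ=DZR$, we get $M(u)Z=0$ and $Z^TM(u)=0$. Since $Z^TA$ is deterministic, so is $M(u)-G$.

Fix one representative node in each cluster. Let $M^\circ(u)$ be obtained by deleting the rows and columns of the representatives, and put $F(u)=\det M^\circ(u)$.

Suppose that a root $\lambda$ of $g$ has an eigenvector $x\in W^\perp$. Then $M(\lambda)x=0$. Subtracting an element of $W$ gives a nonzero kernel vector that vanishes at the representatives. Hence $F(\lambda)=0$.

The polynomial $g$ is irreducible and its leading coefficient is a unit of $\mathbb Z[1/\nu]$, so $g$ divides $F$ over this ring. Fix a root $\alpha\in\mathbb F_p$ of $g$. It follows that $M^\circ(\alpha)$ is singular over $\mathbb F_p$. We bound the probability of this last event.

*Adding one cluster at a time.* Write $M=M(\alpha)$. Let $I_k$ consist of the non-representative nodes in $C_1\cup\dots\cup C_k$, with $I_0$ empty. Condition on $G_1,\dots,G_{k-1}$, put $I=I_{k-1}$, and suppose that $M_{II}$ is invertible. The Schur complement
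$$\Sigma=M_{C_kC_k}-M_{C_kI}M_{II}^{-1}M_{IC_k}$$
equals $G_k$ plus a fixed matrix. It satisfies $\Sigma\mathbf 1=0$ and $\mathbf 1^T\Sigma=0$.

If $M_{I_kI_k}$ is singular, there is a vector $y\ne0$, vanishing at the representative of $C_k$, such that $\Sigma y$ vanishes at all the other nodes. Since $\mathbf 1^T\Sigma=0$, in fact $\Sigma y=0$. Thus $y$ and $\mathbf 1$ are independent kernel vectors, which by (3) has probability at most $3/p$. Summing over $k$ proves the claim. $\square$

**Proof of Lemma 5.** We first prove the bound under Assumption 3. Let $\lambda$ be a root of the frame factor $g$, and let $\mathbb K=\mathbb Q(\lambda)$. The number $\nu\lambda$ is an algebraic integer whose conjugates lie in $[-\nu,\nu]$. The discriminant $\mathfrak d$ of $\mathbb K$ therefore satisfies
$$\log|\mathfrak d|\le K^2\log(2\nu)\le2K^3L.$$

Let $\pi_{\mathbb K}(X)$ count the prime ideals of norm at most $X$. For a fixed field, including $\mathbb Q$, the prime ideal theorem gives $\pi_{\mathbb K}(X)\sim X/\log X$. Under GRH, uniformly in the field [18],
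$$\pi_{\mathbb K}(X)=\operatorname{Li}(X)+O\big(\sqrt X\,(\log|\mathfrak d|+[\mathbb K:\mathbb Q]\log X)\big).$$
With $X=(KL)^{10}$, each case of Assumption 3 gives $\pi_{\mathbb K}(X)\ge X/(2\log X)$ for large $n$.

At most $K\sqrt X$ of these ideals have residue degree greater than one. At most $K(K^2L+2KL)$ lie over a prime that divides $\nu$ or is at most $K^2L$. Some ideal remains, and reduction modulo it sends $\lambda$ to a root of $g$ in $\mathbb F_p$, with $p\le X$.

We now drop Assumption 3. The argument above already covers linear $g$. Otherwise $b=g(0)$ satisfies $0<|b|\le\nu$. Let $Q$ be $\nu$ times the product of the primes up to $K^2L$, so that $\log Q=O(K^2L)$.

The integer $g(bQ)/b$ is congruent to 1 modulo $Q$. Its absolute value exceeds 1, because $|g(bQ)|\ge(|b|Q-1)^2>|b|$. Any prime factor $p$ of this integer is coprime to $Q$ and is at most $\nu(\nu Q+1)^K$. It has the required properties. $\square$

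**Proof of Proposition 6.** Let $\tau$ be a lumping, and suppose that the set $T$ of clusters it splits is nonempty. Put $U=\bigcup_{k\in T}C_k$. Let $\sigma$ be the partition that $\tau$ induces on $U$, and let $s$ be its number of classes. In case (a), $s\le K$.

*In case (b), $\sigma$ has no singleton class.* We may assume that no eigenvalue of $R$ is spurious. The orthogonal projection $\Pi$ onto $W$ is then a polynomial in $P$, so it preserves the vectors that are constant on the classes of $\tau$.

A class $Y$ of $\tau$ that is not contained in $U$ contains a whole cluster. On that cluster $\Pi\mathbf 1_Y=1$, and hence $\Pi\mathbf 1_Y=1$ on all of $Y$. The value of $\Pi\mathbf 1_Y$ on $C_k$ is $\operatorname{vol}(Y\cap C_k)/\operatorname{vol}(C_k)$, so $Y$ is a union of clusters and is disjoint from $U$. Thus every class of $\sigma$ is a class of $\tau$.

*The probability of one pair $(T,\sigma)$.* Let $E_{T,\sigma}$ be the event that some lumping $\tau$ gives this pair. Fix $x\in\mathbb F_p^U$ whose level sets are exactly the classes of $\sigma$, and represent its entries by integers in $[0,p)$.

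On $E_{T,\sigma}$, extend $x$ to an integer vector $\tilde x$ that is constant on the classes of $\tau$. Then
$$A_{UU}x=(A\tilde x)|_U-\big(A(\tilde x\mathbf 1_{U^c})\big)|_U.$$
The first term is proportional to the degree vector on each class of $\sigma$. The second is proportional to it on each cluster in $T$, since $\tilde x\mathbf 1_{U^c}\in W$.

The integer vectors on a given line have at most $p$ residues modulo $p$. So the residue of $G_{UU}x$ lies in a deterministic set of size at most $p^{s+|T|}$. By (2) and independence,
$$\Pr(E_{T,\sigma})\le p^{s+|T|}\prod_{k\in T}\big(p^{1-n_k}+\delta_k(x_k)\big),$$
where $x_k=x|_{C_k}$ and
$$\delta_k(x_k)=p^{-n_k}\sum_{\xi\text{ nonconstant}}|\phi_k(x_k,\xi)|.$$

In both cases $s^2\le p$, so there are $p(p-1)\cdots(p-s+1)\ge p^s/2$ choices of $x$. Averaging over them cancels the factor $p^s$. Summing over the relevant $\sigma$, we obtain
$$\sum_\sigma\Pr(E_{T,\sigma})\le2p^{|T|}\sum_{x\text{ eligible}}\ \prod_{k\in T}\big(p^{1-n_k}+\delta_k(x_k)\big). \tag{4}$$
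Here $x$ is *eligible* if every $x_k$ is nonconstant and, in addition, $x$ takes at most $K$ values in case (a), or takes no value exactly once in case (b).

*Summation.* Let $T'\subseteq T$. Fix $x$ outside the clusters in $T'$, and choose its other $n'$ coordinates uniformly. We claim that $x$ is eligible with probability at most $p^{-4|T'|}$.

In case (a), a uniform $x_k$ takes at most $K$ values with probability at most $p^K(K/p)^{n_k}\le p^{-4}$.

In case (b), reveal the random coordinates after the fixed ones. Every new value must be repeated later, so at least half of the random coordinates repeat an earlier value. This has probability at most $2^{n'}(n/p)^{n'/2}\le p^{-n'/4}\le p^{-4|T'|}$. The claim follows.

Expand the product in (4), with $T'$ indexing the factors $p^{1-n_k}$. The claim and admissibility bound the sum over $x$ by $(2p^{-3})^{|T|}$. The total failure probability is therefore at most
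$$2\sum_{T\ne\emptyset}(2p^{-2})^{|T|}=2\big[(1+2p^{-2})^K-1\big]\le8K/p^2.\qquad\square$$

## 7 Fourier estimates and the proofs of Theorems 1 and 2

Until the end of the proof of Proposition 3 we work in one cluster and drop its index. It has $m$ nodes, $N$ stubs, and minimum stub degree $t$.

Write $z_a=(x_a,\xi_a)\in V=\mathbb F_p^2$. Equip $V$ with the nondegenerate symmetric form $\langle(x,\xi),(x',\xi')\rangle=x\xi'+x'\xi$. Then
$$\phi(z)=\mathbb E\prod_{\text{edges }ab}\mathbf e\langle z_a,z_b\rangle.$$
Define
$$\|v\|_z^2=\frac1{m^2}\sum_{a,b}\big|1-\mathbf e\langle v,z_a-z_b\rangle\big|^2,\qquad \mathcal E(z)=\frac1{m^2}\sum_{a,b}\|z_a-z_b\|_z^2.$$

**Lemma 7.** If $t\ge2$ and $64\le N\le\kappa tm$, then $|\phi(z)|\le2\exp(-c\,tm\,\mathcal E(z))$, where $c=c(\kappa)>0$.

**Proof.** Give each stub the label of its node. For an ordered quadruple of distinct stubs, put
$$h(a,b,a',b')=\big|1-\mathbf e\langle z_a-z_b,z_{a'}-z_{b'}\rangle\big|^2\in[0,4],$$
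and let $H$ be the sum of $h$ over all such quadruples. If $h\ne0$, no node occurs more than twice. Hence
$$H\ge t^2(t-1)^2m^4\mathcal E(z),\qquad\text{so}\qquad H/N^3\ge tm\,\mathcal E(z)/(4\kappa^3).$$

Order the stubs uniformly at random, and cut the first $4J$ into quadruples, where $J=\lfloor N/64\rfloor$. Pair each quadruple as $\{aa',bb'\}$ or $\{ab',ba'\}$ by a fair coin, and pair the remaining stubs consecutively. The resulting pairing is uniform.

For $|\omega|=1$ we have $|1+\omega|/2\le1-|1-\omega|^2/8$. Averaging over the coins therefore gives
$$|\phi(z)|\le\mathbb E\prod_{j\le J}(1-h_j/8),$$
where $h_j$ is the value of $h$ on the $j$th quadruple.

Let $H(a)\le16N^3$ be the sum of $h$ over the quadruples containing stub $a$, so that $\sum_aH(a)=4H$. The sum of $H(a)$ over the first $4J$ stubs has mean at most $H/4$. Chernoff's bound, which holds for sampling without replacement [19], shows that this sum reaches $H/2$ with probability at most $\exp(-H/(192N^3))$.

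As long as the sum over the stubs used so far is below $H/2$, the quadruples of unused stubs have total weight at least $H/2$. The next $h_j$ then has conditional mean at least $H/(2N^4)$. Consequently
$$|\phi(z)|\le\exp\Big(-\frac H{192N^3}\Big)+\Big(1-\frac H{16N^4}\Big)^J,$$
and the lemma follows. $\square$

For the next lemma we allow $p=2$ and vector labels $x_a,\xi_a\in\mathbb F_p^r$, using dot products in the form. Thus $|V|=q^2$, where $q=p^r$.

**Lemma 8.** If all stub degrees equal $t\ge2$, then $\sum_{z\in V^m}|\phi(z)|^{2/t}\le(N+1)^{2q^2}q^m$.

**Proof.** Let $\mu$ be the empirical distribution of $z$, with entropy $\mathsf H$. Then $N_v=N\mu_v$ stubs carry the label $v$. The matrix $E=(\mathbf e\langle v,w\rangle)_{v,w\in V}$ has operator norm $q$, by orthogonality of characters.

Pairing consecutive stubs in a random order shows that $\phi(z)$ is the coefficient of $\prod_vu_v^{N_v}$ in $(u^TEu)^{N/2}$, divided by $N!/\prod_vN_v!$. Cauchy's estimate on the torus $|u_v|=\sqrt{\mu_v}$ bounds this coefficient by $q^{N/2}e^{N\mathsf H/2}$ in absolute value. The multinomial is at least $(N+1)^{-q^2}e^{N\mathsf H}$. Since $N=tm$,
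$$|\phi(z)|^{2/t}\le(N+1)^{q^2}q^me^{-m\mathsf H}.$$
At most $e^{m\mathsf H}$ vectors have distribution $\mu$, and there are at most $(N+1)^{q^2}$ possible $\mu$. $\square$

**Proof of Proposition 3(a).** Put $\delta=1/2400$. For a list $w=(w_1,\dots,w_r)\in V^r$, define
$$|v|_w^2=\frac1r\sum_j\big|1-\mathbf e\langle v,w_j\rangle\big|^2,\qquad \mathcal B(\rho)=\{v:|v|_w\le\rho\}.$$
The function $|\cdot|_w$ is subadditive.

Sample the $w_j$ independently from the differences $z_a-z_b$. Hoeffding's inequality and a union bound over $v$ show that, for a suitable $r=O(\log p)$, every $z$ has a list $w$ with
$$\big|\,|v|_w^2-\|v\|_z^2\,\big|\le\delta^2/2\qquad\text{for all }v\in V. \tag{5}$$
Assign such a list to each $z$. Also assign a point $u\in V$ with $\sum_a\|z_a-u\|_z^2\le m\mathcal E(z)$; by averaging, one of the $z_b$ will do. Lemma 7 and (5) give
$$|\phi(z)|\le2\prod_af(z_a-u), \tag{6}$$
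where $f=1$ on $\mathcal B(\delta)$ and $f=\eta:=e^{-ct\delta^2/2}$ elsewhere. For large $\Gamma_1$ we have $\eta\le(pm)^{-10}$.

We sum (6) over the $z$ with $x$ and $\xi$ both nonconstant, in three cases.

*Case 1: $|\mathcal B(\delta)|\le p/2$.* For fixed $(w,u)$, the product in (6) sums to at most $(p/2+p^2\eta)^m\le(2p/3)^m$.

*Case 2: $\beta:=|\mathcal B(1/3)|\ge200p$.* Let $S$ be the set of $y\in V$ for which the mean of $\operatorname{Re}\mathbf e\langle v,y\rangle$ over $v\in\mathcal B(1/3)$ is at least $1/2$. Parseval's identity gives $|S|\le4p^2/\beta$.

For $y\notin S$, the mean of $|1-\mathbf e\langle v,y\rangle|^2$ over this ball exceeds 1. By (5), $\|v\|_z^2\le1/4$ on the ball. Hence at least $3/4$ of the differences $z_a-z_b$ lie in $S$, and some translate $u'+S$ contains at least $3m/4$ of the labels.

Also $\sum_vf(v)\le2\beta$. For fixed $(w,u,u')$, the product in (6) therefore sums to at most
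$$2^m(4p^2/\beta)^{3m/4}(2\beta)^{m/4}\le\big(7p\sqrt{p/\beta}\big)^m\le(p/2)^m.$$

*Case 3: $|\mathcal B(\delta)|>p/2$ and $|\mathcal B(1/3)|<200p$.* By Kneser's theorem [20], if the $j$-fold sumset of a finite set $B$ has trivial stabilizer, then it has at least $j(|B|-1)+1$ elements. The 600-fold sumset of $\mathcal B(\delta)$ lies in $\mathcal B(1/4)$, so its stabilizer is nontrivial. This sumset contains 0, and thus $\mathcal B(1/4)$ contains a line $\Lambda$ through the origin.

Moreover $\mathcal B(\delta)\subseteq\Lambda$. Otherwise, for $v\in\mathcal B(\delta)\setminus\Lambda$, the 200 disjoint cosets $\Lambda+jv$ with $0\le j<200$ would all lie in $\mathcal B(1/3)$.

First consider the $z$ with some label outside $u+\Lambda$. For fixed $(u,\Lambda)$, their products in (6) sum to at most
$$(p+p^2\eta)^m-p^m\le2mp\eta\,p^m.$$
There are $p^2(p+1)$ pairs $(u,\Lambda)$, so these $z$ contribute at most $p^{-4}$ to $\Delta(p)$.

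Now suppose that all labels lie in $u+\Lambda$. Since neither $x$ nor $\xi$ is constant, $\Lambda$ is not a coordinate axis. As $p$ is odd, the form is nondegenerate on $\Lambda$. The mean of $\|v\|_z^2$ over $v\in\Lambda$ is therefore twice the fraction of pairs with $z_a\ne z_b$.

By (5) this mean is at most $1/8$, so one label occurs at least $15m/16$ times. There are at most $p^2\,2^mp^{m/8}\le p^2(p/2)^m$ such vectors.

Adding the three cases gives
$$\Delta(p)\le6p^{2r+4}(2/3)^m+p^{-4}.$$
This is at most $p^{-3}$ when $m\ge\Gamma_1\log^2p$. $\square$

**Proof of Proposition 3(b).** Put $\gamma=e(20t)^{3/2}$ and $\varepsilon=(2\gamma p)^{-2}$.

*Nearly constant vectors.* Suppose that $x$ differs from a constant exactly on a set $S$ of size $s$, where $1\le s\le\varepsilon m$. Let $G'$ be an independent copy of $G$. By Cauchy–Schwarz and Parseval,
$$p^{-m}\sum_\xi|\phi(x,\xi)|\le\Pr(Gx=G'x)^{1/2}.$$
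Since $G\mathbf 1=G'\mathbf 1$, we may take the constant to be zero. If $Gx=G'x$, no node outside $S$ is joined to $S$ by exactly one edge of $G+G'$.

We use the standard unique-neighbour count (compare [8, Lemma 2.1]). Expose the partners of the stubs of $S$ in both graphs. Let $j_0$ steps land in $S$, let $j_1$ reach a new outside node, and let $j_2$ reach an outside node seen before. Then $2j_0+j_1+j_2=2ts$. On our event $j_2\ge j_1$, so $j_0+j_2\ge ts$.

Each step fails to reach a new outside node with conditional probability at most $(2t+1)s/(m-2s)\le5ts/m$. Hence
$$\Pr(Gx=G'x)\le2^{2ts}(5ts/m)^{ts}\le(20ts/m)^{3s}.$$

There are at most $p(emp/s)^s$ such vectors $x$. Since $\phi(x,\xi)=\phi(\xi,x)$, the pairs in which either vector is nearly constant contribute to $\Delta(p)$ at most
$$2p\sum_{1\le s\le\varepsilon m}\big(\gamma p\sqrt{s/m}\big)^s=O(p^2m^{-1/2}).$$
Here we used $\gamma p\sqrt{s/m}\le1/2$.

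*The remaining vectors.* Now $x$ and $\xi$ each differ from every constant in more than $\varepsilon m$ places. Call a label *popular* if it occurs at least $\varepsilon m/p^2$ times. The other labels cover at most $\varepsilon m$ nodes, so neither coordinate is constant on the popular labels.

Since $\langle(x,\xi),(x,\xi)\rangle=2x\xi$, any subspace on which the form vanishes lies in a coordinate axis. There are therefore popular labels $v_1,\dots,v_4$ with $\langle v_1-v_2,v_3-v_4\rangle\ne0$. This gives
$$\mathcal E(z)\ge(\varepsilon/p^2)^4p^{-2}=\Omega(p^{-18}).$$

Use $|\phi|\le|\phi|^{1/3}|\phi|^{2/t}$, which holds because $t\ge3$. By Lemmas 7 and 8, these vectors contribute at most
$$2(N+1)^{2p^2}\exp\big(-\Omega(m/p^{18})\big).$$
For $p\le m^{1/21}$ this is $O(1/m)$. Altogether $\Delta(p)=O(p^2m^{-1/2})$, which is at most $p^{-3}$ for large $m$. $\square$

**Proof of Theorem 1.** For each frame factor, take the prime given by Lemma 5. If $\Gamma$ is large enough, it is admissible by Proposition 3(a) in regimes (A) and (B), and by Proposition 3(b) in regime (C). By Proposition 4, no eigenvalue of $R$ is spurious, except with probability at most $K\cdot3K/(K^2L)=3/L$.

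In (A) and (B), apply Proposition 6(b) with a prime in $[16n^2,32n^2]$. In (C), apply Proposition 6(a) with a prime in $[K^2L,2K^2L]$. These primes are also admissible. So with probability $1-O(1/L)$, no eigenvalue of $R$ is spurious and no lumping that survives step 4 splits a cluster.

On this event, $\ker g(P)\subseteq W$ for every frame factor $g$, and these spaces together span $W$. The rows of each such $V_g$ are constant on clusters. By (1), refining a partition that splits no cluster never splits one. The lumpings obtained from frame factors therefore survive step 4.

Because these spaces span $W$, any two clusters are separated by one of these lumpings. The output thus separates distinct clusters and splits none, so it equals $\mathcal C$. $\square$

**Proof of Theorem 2.**

*Part 1.* For each $r\le K$, enumerate the $r\times r$ matrices $R'$ whose entries are fractions in $[0,1]$ with denominators at most $d_{tot}$. This is a deterministic list of polynomial size, and it contains the frame of every lumping with at most $K$ classes.

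For each $R'$, solve the following linear system in $X\in\mathbb F_2^{n\times r}$:
$$(AX)_{il}=\sum_kX_{ik}\lfloor d_iR'_{kl}\rfloor\qquad\text{for all }i,l.$$
The indicator matrix of every lumping with frame $R'$ is a solution.

For fixed $X$, the system prescribes a deterministic value of $GX$. Apply the vector version of (2) and Lemma 8 with $q=2^r$, using $|\phi|\le|\phi|^{2/t}$. The expected number of solutions is at most
$$\prod_kq^{-n_k}\sum_z|\phi_k(z)|\le(d_{tot}+1)^{2K4^K}.$$
We can thus list and test all solutions in expected polynomial time.

For $t\ge3$, uniqueness follows from Propositions 3(b) and 6(a), with a prime between $n_{min}^{1/21}/2$ and $n_{min}^{1/21}$.

*Part 2.* Let $A_0=\mathbf 1\mathbf 1^T$, and choose $\mathcal C$ uniformly among the bisections. The graph $G$ is a union of cycles. The number of triangles in each $G_k$ is asymptotically Poisson with mean $1/6$ [14]. So with probability bounded below, both clusters contain a triangle component of $G$.

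Exchanging two such triangles gives another bisection under which $A$ has the same likelihood. Given such an $A$, every estimator errs with probability at least $1/2$.

*Part 3.* We reduce from positive 2-in-4-SAT, which is NP-complete by Schaefer's theorem [21]. An instance is a set of vectors $w\in\mathbb Z_{\ge0}^s$, each with coordinate sum 4. It asks for $u\in\{\pm1\}^s$ with $w^Tu=0$ for every $w$.

Let $n=100s^2$ and pad each $w$ with zeros to length $n$. Put
$$Q=\sum_w(nw-4\cdot\mathbf 1)(nw-4\cdot\mathbf 1)^T,\qquad h=\max_{i,j}|Q_{ij}|,\qquad A_0=h\mathbf 1\mathbf 1^T-Q.$$
Note that $Q\mathbf 1=0$. For a perfect matching $G$, the graph $A=A_0+G$ is regular of degree $hn+1$. There are at most $s^4$ distinct vectors $w$, so $d_{tot}\le n^6$.

Let $R$ be the symmetric stochastic $2\times2$ matrix with second eigenvalue $1/(hn+1)$. A sign vector $x$ defines a lumping with frame $R$ exactly when $Ax=x$. This equation implies $x\perp\mathbf 1$ and
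$$x^TQx+x^T(I-G)x=0.$$
Both terms are nonnegative, so $w^Tx=0$ for all $w$. Any such lumping therefore yields a satisfying assignment.

The reduction samples $G$ uniformly among the perfect matchings with no edge inside $[s]$. It runs the supposed algorithm on $(A_0+G,R)$ and checks the resulting assignment.

Suppose that a solution $u$ exists. Extend it uniformly at random to a balanced sign vector $x$, and match the nodes uniformly within each sign class. Then $A_0x=0$ and $Gx=x$, so this is a mixture of smoothed PFMs with frame $R$. The algorithm succeeds on it with probability at least $2/3$.

In this mixture, $G$ has an edge inside $[s]$ with probability at most $\binom s2/(n/2-1)\le1/50$. Conditioned on having no such edge, its law is invariant under permutations of $[n]\setminus[s]$. These permutations act transitively on the matchings with no such edge, so the conditional law is the one the reduction samples.

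The reduction thus finds a satisfying assignment with probability at least $2/3-1/50>1/2$, and it never accepts an unsatisfiable instance. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$
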